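\documentclass{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vsigma}{\boldsymbol{\sigma}}
\newcommand{\rbar}{\bar{\mathbf{r}}}

\title{Sparse Coding by Spiking Neural Networks:\\
A Short and Unconditional Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of mutually inhibiting integrate-and-fire neurons can be configured so that its
spike rates solve a sparse coding problem. Tang, Lin and Davies proved this by comparing the
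network with an analog one, assuming that a neuron which fires forever never pauses for too long.
We give a direct proof that needs neither the comparison nor the assumption. It consists of an
elementary bound on a single neuron and one use of convexity. It also shows that the objective
value at time $t$ is within $O(\log t/t)$ of the optimum.
\end{abstract}

\section{Introduction}

Why should neurons that exchange nothing but spikes find the minimum of a convex function?
The Spiking Locally Competitive Algorithm (S-LCA) of Shapero, Rozell and Hasler~\cite{SRH} is a
basic model in which to ask this question. It is the spiking form of the analog network (A-LCA)
of Rozell et al.~\cite{RJBO}, and its target is the LASSO problem with a non-negativity
constraint (CLASSO). The main theorem of Tang, Lin and Davies~\cite{TLD} says that the limit
points of the average currents of S-LCA are fixed points of A-LCA, and that the spike rates
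converge to the CLASSO solution when that solution is unique.

Their proof first bounds the currents and derives a differential equation for their averages.
It then separates the neurons that fire forever from those that stop, and shows for each kind
that the spike rate is asymptotically a thresholded average current. Finally it passes to the
limit in the differential equation and appeals to the description of the fixed points of A-LCA
in~\cite{Tang}. The obstacle along this route is that a neuron's potential has no lower bound.
It is met in~\cite{TLD} by assuming that the intervals between consecutive spikes are bounded.

This paper's aim is a shorter route. We keep the bound on the currents and replace the rest by
differentiating one function, the elapsed time multiplied by the optimality gap. In its
derivative, a negative potential does harm only through its product with the same neuron's
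synaptic trace. While a neuron is silent, its potential falls at most linearly and its trace
decays exponentially. The product is therefore bounded however long the silence lasts, and no
assumption is needed.

Section~\ref{sec:lca} sets up the optimization problem. Section~\ref{sec:snn} defines the
spiking network and contains the whole proof, which relies on no cited result.
Section~\ref{sec:example} gives an example, and Section~\ref{sec:discussion} discusses related
work and the origin of the ideas used.

\section{Sparse Coding and the Analog LCA Network}\label{sec:lca}

Let $\vs\in\mathbb{R}^M$ be a signal, let $\lambda\ge0$, and let
$\Phi=[\vphi_1,\ldots,\vphi_N]$ be a dictionary of unit vectors with
$\vphi_i^T\vphi_j\ge0$ for all $i,j$. This includes the non-negative dictionaries
of~\cite{TLD}. Put $\vb=\Phi^T\vs$ and $W=\Phi^T\Phi-I$, so that $W$ has non-negative entries
and zero diagonal. CLASSO asks for a minimizer over $\vx\ge\zero$ of the convex quadratic
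\[
E(\vx)=\tfrac12\|\vs-\Phi\vx\|_2^2+\lambda\one^T\vx,
\qquad\text{whose gradient is}\qquad
\nabla E(\vx)=(I+W)\vx-\vb+\lambda\one .
\]
The minimum $E^*$ is attained, because $\|\Phi\vx\|_2\ge\|\vx\|_2$ for $\vx\ge\zero$.
We write $\mathcal C$ for the set of minimizers.

A-LCA is the system $\dot\vu=\vb-\vu-W\,T_\lambda(\vu)$, where
$T_\lambda(x)=\max(x-\lambda,0)$ acts on each component. Its dynamics are analyzed
in~\cite{Tang}. They play no part here, and we mention A-LCA only in order to state every
conclusion of~\cite{TLD}.

\section{Sparse Coding by the Spiking LCA Network}\label{sec:snn}

Neuron $i$ has a potential $v_i$, which starts at an arbitrary value $v_i(0)<1$ and changes at
the rate $\mu_i-\lambda$, where $\mu_i$ is its soma current. Whenever $v_i$ reaches $1$, the
neuron fires and $v_i$ is reset to $0$. Several neurons may fire at once. If
$t_{i,1}<t_{i,2}<\cdots$ are the firing times, the neuron's spike train and synaptic trace are
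\[
\sigma_i(t)=\sum_k\delta(t-t_{i,k}),\qquad
r_i(t)=\sum_{t_{i,k}\le t}e^{-(t-t_{i,k})} .
\]
The traces inhibit the other neurons through $W$. With all functions taken right-continuous,
S-LCA is thus governed by
\begin{equation}\label{eq:model}
\vmu=\vb-W\vr,\qquad
\dot\vv=\vmu-\lambda\one-\vsigma,\qquad
\dot\vr=\vsigma-\vr,\qquad \vr(0)=\zero .
\end{equation}
For a fixed $t_0\ge0$, the spike rates and average currents are
\begin{equation}\label{eq:rates}
\va(t)=\frac1{t-t_0}\int_{(t_0,t]}\vsigma,\qquad
\vu(t)=\frac1{t-t_0}\int_{t_0}^t\vmu .
\end{equation}

\begin{theorem}\label{thm:main}
The following hold as $t\to\infty$.
\begin{enumerate}
\item $E(\va(t))-E^*=O(\log t/t)$.
\item The pair $(\va(t),\vu(t))$ stays bounded. At each of its limit points $(\va^*,\vu^*)$,
the vector $\va^*$ solves CLASSO, $\vu^*$ is a fixed point of A-LCA, and
$\va^*=T_\lambda(\vu^*)$. Hence $\operatorname{dist}(\va(t),\mathcal C)\to0$ and
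$T_\lambda(\vu(t))-\va(t)\to\zero$.
\item If CLASSO has a unique solution $\va^*$, then $\va(t)\to\va^*$ and
$\vu(t)\to\vb-W\va^*$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 are the theorem of~\cite{TLD}, without its assumption on inter-spike intervals.

\begin{proof}
\emph{A single neuron.}
Fix $\beta>0$ with $\beta\ge\max_i b_i$. Since $\mu_i-\lambda\le\beta$, the spikes of a neuron
are at least $1/\beta$ apart. So spike times do not accumulate, and
$r_i\le\sum_{k\ge0}e^{-k/\beta}$. Hence one constant $B$ bounds every $r_i$ and
$|\mu_i-\lambda|$. If neuron $i$ last fired $h$ time units ago, then $0\le r_i\le Be^{-h}$ and
$-v_i\le Bh$. If it has not fired yet, then $r_i=0$. As $he^{-h}\le1$, at all times
\begin{equation}\label{eq:product}
-r_iv_i\le B^2 .
\end{equation}

\emph{The optimality gap.}
When the two differential equations in~\eqref{eq:model} are added, the spikes cancel and leave
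$\frac{d}{dt}(\vv+\vr)=-\nabla E(\vr)$. Since $\nabla E$ is affine, the average trace
$\rbar(t)=\frac1t\int_0^t\vr$ satisfies
\begin{equation}\label{eq:gradient}
-t\,\nabla E(\rbar)=\vv+\vr-\vv(0).
\end{equation}
Fix $\vx\in\mathcal C$. The function $V(t)=t\,\bigl(E(\rbar(t))-E(\vx)\bigr)$ is continuous for
$t>0$. Between spike times $t\,\frac{d}{dt}\rbar=\vr-\rbar$, so convexity
and~\eqref{eq:gradient} give
\begin{equation}\label{eq:key}
\dot V=E(\rbar)-E(\vx)+(\vr-\rbar)^T\nabla E(\rbar)
\;\le\;(\vr-\vx)^T\nabla E(\rbar)
\;=\;\frac{(\vx-\vr)^T\bigl(\vv+\vr-\vv(0)\bigr)}{t}
\;\le\;\frac Ct
\end{equation}
for a constant $C$. Indeed $\vx^T\vv\le\vx^T\one$ because $\vx\ge\zero$ and $v_i\le1$;
next $-\vr^T\vv\le NB^2$ by~\eqref{eq:product}; and $(\vx-\vr)^T(\vr-\vv(0))$ is bounded
because $\vr$ is. Integrating, we get $E(\rbar(t))-E^*\le(V(1)+C\log t)/t$ for $t\ge1$.

\emph{Reading out the solution.}
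Substitute $\vsigma=\vr+\dot\vr$ and $\vmu=\vb-W\vr$ in~\eqref{eq:rates}. Since $\vr$ is bounded,
\[
\va=\rbar+O(1/t),\qquad \vu=\vb-W\rbar+O(1/t).
\]
Thus $\va$ and $\vu$ stay bounded, and Part 1 follows because $E$ is Lipschitz on bounded sets.
Every limit point therefore has $\va^*\in\mathcal C$ and $\vu^*=\vb-W\va^*$, which gives Part 3.
With all coordinates but the $i$th frozen at $\va^*$, the objective is
$\frac12x_i^2-(u_i^*-\lambda)x_i$ plus a constant. Its minimizer over $x_i\ge0$ is
$T_\lambda(u_i^*)$. So $\va^*=T_\lambda(\vu^*)$ and $\vb-\vu^*-W\,T_\lambda(\vu^*)=\zero$,
which is Part 2.
\end{proof}

\section{Illustration with Two Neurons}\label{sec:example}

Take $\vphi_1=(1,0)^T$, $\vphi_2=(\frac12,\frac{\sqrt3}2)^T$, $\vs=(2,\frac1{2\sqrt3})^T$ and
$\lambda=1$. Then $\vb-\lambda\one=(1,\frac14)^T$, the unique solution is $\va^*=(1,0)^T$, and
$\nabla E(\va^*)=(0,\frac14)^T$. By~\eqref{eq:gradient}, $v_2(t)/t\to-\frac14$. Potentials can
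thus be unbounded below, which is why~\eqref{eq:product} concerns a product.

Now let $t_0=0$ and $\vv(0)=(0,\frac78)^T$. Neuron 2 fires at time $\frac12$, and from then on
convexity gives $E(\va(t))-E^*\ge a_2(t)/4\ge1/(4t)$. The rate in Theorem~\ref{thm:main} is
therefore best possible up to the logarithm.

\section{Discussion}\label{sec:discussion}

The closest work is~\cite{TLD}, from which we take the formulation, the statement to be proved,
and the geometric series that bounds the traces. Later analyses of S-LCA and its variants also
work with the averaged current equation. Lin and Tang~\cite{LT} retain the assumption on
inter-spike intervals and identify the limit points by the KKT conditions. Zhang, Yu and
Zheng~\cite{ZYZ} treat non-convex penalties in a model that puts a floor under the potentials.
Du et al.~\cite{DTLZ} carry the argument of~\cite{TLD} over to other neuron models. We know of
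no earlier proof for the original network that dispenses with the assumption.

Two of the ideas used above are borrowed from other settings. The first is to read the
potentials as an accumulated residual or gradient, as in~\eqref{eq:gradient}. Hu, Genkin and
Chklovskii~\cite{HGC} and Chou, Chung and Lu~\cite{CCL} do this for networks with instantaneous
synapses, and they obtain rates for least squares and $\ell_1$ minimization. In~\cite{HGC} a
time-varying LASSO energy of the average spike train is shown to decrease, with two-sided
thresholds keeping the potentials bounded. For the wider connection between spike rates and
quadratic programs, see~\cite{BDM,MD}. The second idea is to differentiate time multiplied by a
gap along a running average. This is the standard analysis of continuous-time fictitious
play~\cite{Harris} and of the Frank--Wolfe flow; see~\cite{DO,CLS}. What the present proof adds
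is to apply it to the average synaptic trace. That choice removes all jumps from $V$ and reduces
the error term to~\eqref{eq:product}.

The elastic-net extension noted in~\cite{TLD} comes at no extra cost. Add
$\lambda_2\|\vx\|_2^2$ to $E$, with $\lambda_2\ge0$, and raise the firing threshold to
$\nu=1+2\lambda_2$. Then $\frac{d}{dt}(\vv+\nu\vr)=-\nabla E(\vr)$, and the proof goes through
with $v_i\le\nu$ and with $T_\lambda/\nu$ in place of $T_\lambda$.

\appendix

\section{Other Time Constants, Thresholds and Weights}

The appendices of~\cite{TLD} allow a threshold $\nu>0$, a synaptic kernel $e^{-t/\tau}$ with
$\tau>0$, and any non-negative $W$ with zero diagonal. We cover this setting for completeness;
Theorem~\ref{thm:main} does not depend on it. The equations become
\[
\vmu=\vb-W\vr,\qquad \dot\vv=\vmu-\lambda\one-\nu\vsigma,\qquad \dot\vr=\vsigma-\vr/\tau,
\]
with $\vr(0)=\zero$ and $v_i(0)<\nu$. The spikes of a neuron are at least $\nu/\beta$ apart, so
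$\vr$ and $\vmu$ are again bounded.

This network corresponds to CLASSO when $\vb=\Phi^T\vs$ and $I+(\tau/\nu)W=\Phi^T\Phi$. In that
case $\tilde\vr=(\nu/\tau)\vr$ satisfies $\frac{d}{dt}(\vv+\tau\tilde\vr)=-\nabla E(\tilde\vr)$.
The proof of Theorem~\ref{thm:main}, applied to $\tilde\vr$ with $he^{-h/\tau}\le\tau$ and
$v_i\le\nu$, gives the same conclusions with $\nu\va$ and $(\tau/\nu)W$ in place of $\va$ and $W$.

For arbitrary weights there need be no objective function. The statement that~\cite{TLD} proves
in this case, under its assumption, also has a short proof.

\begin{proposition}
Let $t_0=0$, and suppose that the intervals between consecutive spikes of each neuron are
bounded. Then $T_\lambda(\vu(t))-\nu\va(t)\to\zero$, and every limit point $\vu^*$ of $\vu(t)$
satisfies $\vb-\vu^*=(\tau/\nu)W\,T_\lambda(\vu^*)$.
\end{proposition}

\begin{proof}
Averaging the equation for $v_i$ gives $u_i-\lambda-\nu a_i=(v_i(t)-v_i(0))/t$, so
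\[
T_\lambda(u_i)-\nu a_i=\max\Bigl\{\frac{v_i(t)-v_i(0)}t,\;-\nu a_i\Bigr\}.
\]
Both entries are at most $(\nu-v_i(0))/t$. If neuron $i$ fires finitely often, the second entry
tends to $0$. Otherwise the hypothesis and the bound on $\mu_i$ keep $v_i$ bounded, and the first
entry tends to $0$. This proves the first claim. Averaging the equation for $\vr$ gives
$\vb-\vu=\tau W\va+O(1/t)$, and the second claim follows.
\end{proof}

\end{document}
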